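# Strong law for Markov model estimation using the IDM, with constants independent of the chain

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The estimate
3. From distances to products
4. Dividing by scale
5. Bounding the entropy
6. Combining the bounds

## 1 Introduction

Quaeghebeur [1] showed that the imprecise Dirichlet model [2], or IDM, consistently estimates the transition matrix $\Theta$ of a finite regular Markov model, or MM. After $n$ transitions, his bound on the probability of an error larger than $\varepsilon$ is $O(1)/(\varepsilon\sqrt{n\rho})$. Here $\rho$ is an equilibrium probability and the constant depends on the chain.

Sharper bounds are now available in terms of spectral gaps or cover times [3, 4, 5]. The bounds in [6, 7] need no such quantities, but lose logarithmic factors. Bounds that are normalized by the observed visit counts and hold for all $n$ pay a logarithm or an iterated logarithm for each row [8, 9, 10]. For instance, the threshold of Kaufmann and Koolen [9] contains the sum of the iterated logarithms of all the counts. Van Handel [11] obtains a single iterated logarithm for the likelihood ratio, on an event where the counts are close to equilibrium.

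Under general adaptive sampling a price per row is to be expected. One can sample a row until its normalized error is large, and then move on to the next. We prove that a time-homogeneous MM cannot do this. Our bound on the normalized errors of the IDM has the following properties.

- It holds for every MM with finitely or countably many states, without irreducibility or mixing assumptions.
- It covers any finite set of rows, any distance defined by bounded test functions within a row, and any absolute norm across rows.
- It holds for all $n$ simultaneously with one term $\log\log n$, however many rows there are. For a fixed $n$ this term is absent.
- The coefficient of the deviation term is within a factor $1+\eta$ of the best possible, for any $\eta>0$.

The main tool, Theorem 3, transfers moment bounds for arbitrary statistics of independent samples to the rows of an MM. As an application we remove the logarithmic gap in [7]. The remaining constants depend only on $\eta$, and we do not compute them.

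### 1.1 Notation

We largely keep the notation of [1].

- $S$ is the finite or countable set of states, and $\Theta$ has rows $\boldsymbol\theta_{\cdot|i}$.
- The observation is $x_0x_1\cdots x_n$. The state $x_0$ is fixed and arbitrary; a random one is handled by conditioning.
- $n_{ij}$ counts the transitions $ij$, and $n_{i+}=\sum_j n_{ij}$.
- $\xi_{i,m}$ is the state entered at the $m$-th departure from $i$. As in Billingsley [12], we construct the MM from independent variables $\xi_{i,m}$ with laws $\boldsymbol\theta_{\cdot|i}$.
- $\hat{\boldsymbol\theta}_{i,m}$ is the empirical distribution of $\xi_{i,1},\dots,\xi_{i,m}$.
- The chain *induced* on a set is the MM watched only while in that set. Its transition matrix may be substochastic.
- $\operatorname{LL}(n)=\log\log(n+2)$.

Constants may change from line to line. Unless stated otherwise, they depend only on their subscripts.

## 2 The estimate

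With initial strengths $h_i>0$, the IDM estimates row $i$ by the set of vectors

$$t^{(n)}_{j|i}=\frac{h_it^{(0)}_{j|i}+n_{ij}}{h_i+n_{i+}},$$

where $\boldsymbol t^{(0)}_{\cdot|i}$ ranges over the positive probability vectors. For each row, choose a nonempty family $\mathcal G_i$ of functions $S\to[0,1]$ and put

$$d_i(\boldsymbol\mu,\boldsymbol\nu)=\sup_{\varphi\in\mathcal G_i}\Big|\sum_j(\mu_j-\nu_j)\varphi(j)\Big|.\tag{1}$$

Examples are total variation and the Euclidean distance divided by $\sqrt2$. For finite $S$, duality gives this form to every norm distance under which the simplex has diameter at most 1.

The error of the whole set, and the risk under independent sampling, are

$$D_i=\sup_{\boldsymbol t^{(0)}_{\cdot|i}}d_i(\boldsymbol t^{(n)}_{\cdot|i},\boldsymbol\theta_{\cdot|i}),\qquad r_i(m)=E\,d_i(\hat{\boldsymbol\theta}_{i,m},\boldsymbol\theta_{\cdot|i}).$$

Fix $\eta\in(0,1]$. The normalized excess error is

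$$Z_i(n)=\sqrt{n_{i+}}\,\Big[D_i-\frac{h_i}{h_i+n_{i+}}-(1+\eta)r_i(n_{i+})\Big]_+,\tag{2}$$

with $Z_i(n)=0$ if $n_{i+}=0$.

Let $A\subseteq S$ be finite and nonempty, and write $Z(n)=(Z_i(n))_{i\in A}$. Let $\Phi$ be an *absolute* norm on $\mathbb R^A$, that is, one depending only on the absolute values of the coordinates. With $g$ a standard Gaussian vector, set

$$\gamma=E\,\Phi(g),\qquad \sigma=\max_{\|v\|_2\le1}\Phi(v).$$

**Theorem 1.** *For every MM, all the choices above and every $y\ge0$,*

$$P\Big(\exists n\ge1:\ \Phi(Z(n))>C_\eta\gamma+(1+\eta)\sigma\sqrt{\tfrac12[y+\operatorname{LL}(n)]}\Big)\le e^{-y}.\tag{3}$$

*Moreover, for each fixed $n\geq1$,*

$$P\Big(\Phi(Z(n))>C_\eta\gamma+(1+\eta)\sigma\sqrt{\tfrac12y}\Big)\le e^{-y}.\tag{4}$$

Sections 3 and 4 reduce the theorem to two estimates on visit counts, which Section 5 proves.

## 3 From distances to products

### 3.1 One row

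A *row statistic* $f_i$ is a nonnegative function of finite sequences of states that vanishes on the empty sequence. We write

$$f_i(n)=f_i(\xi_{i,1},\dots,\xi_{i,n_{i+}}),\qquad f^*_{i,b}=\max_{2^b\le m<2^{b+1}}f_i(\xi_{i,1},\dots,\xi_{i,m}),\quad b=0,1,\dots$$

The second quantity involves only independent sampling. Theorem 1 is an instance of the following statement.

**Proposition 2.** *Suppose that row statistics $f_i$, $i\in A$, satisfy*

$$P(f^*_{i,b}>z)\le Ke^{-z^2/2}\qquad\text{for all } b\ge0,\ z\ge0.\tag{5}$$

*Then, with probability at least $1-e^{-y}$, for all $n\ge1$,*

$$\Phi(f(n))\le C_{K,\eta}\gamma+(1+\eta)\sigma\sqrt{2[y+\operatorname{LL}(n)]}.$$

*For each fixed $n$, the same holds without $\operatorname{LL}(n)$.*

To check (5), fix a row and put $V_m=m\,d_i(\hat{\boldsymbol\theta}_{i,m},\boldsymbol\theta_{\cdot|i})$. This is a submartingale, and changing one sample changes it by at most 1. The bounded differences bound [13] gives $Ee^{\lambda(V_M-EV_M)}\le e^{\lambda^2M/8}$. By Doob's inequality,

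$$P\big(\max_{m\le M}V_m>Mr_i(M)+u\big)\le e^{-2u^2/M}.$$

Split $[2^b,2^{b+1})$ into at most $K_\eta$ intervals of integers, in each of which the largest element $M$ is at most $1+\eta$ times the smallest. Averaging over leave-one-out samples shows that $r_i$ is nonincreasing. Hence $Mr_i(M)\le(1+\eta)mr_i(m)$ throughout such an interval.

As in [1], convexity gives $D_i\le h_i/(h_i+m)+V_m/m$ when $n_{i+}=m$. It follows that

$$P(Z^*_{i,b}>z)\le K_\eta e^{-2z^2/(1+\eta)}.$$

Thus $2Z_i/\sqrt{1+\eta}$ satisfies (5). Proposition 2, with $\sqrt{1+\eta}$ in place of $1+\eta$, gives Theorem 1.

### 3.2 Several rows

We derive Proposition 2 from a bound on products.

**Theorem 3.** *Let $p>1$, let $A$ be finite and nonempty, and let $f_i$, $i\in A$, be row statistics with $[f_i]_p:=\sup_b\|f^*_{i,b}\|_{L^p}<\infty$. For every MM and every $n\ge1$,*

$$E\prod_{i\in A}f_i(n)\le\prod_{i\in A}C_p[f_i]_p,\tag{6}$$

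$$E\max_{m\le n}\prod_{i\in A}f_i(m)\le(1+\log_2n)\prod_{i\in A}C_p[f_i]_p.\tag{7}$$

We also use two published results [14, Theorems 7.4.1, 8.5.5 and 8.6.1]. For bounded $\mathcal V\subset\mathbb R^A$, let $\omega(\mathcal V)=E\sup_{v\in\mathcal V}\langle v,g\rangle$.

- *Sudakov's inequality.* If $\mathcal V$ is $r$-separated in Euclidean distance, then $r\sqrt{\log|\mathcal V|}\le C\omega(\mathcal V)$.
- *Talagrand's comparison theorem.* If $0\in\mathcal V$ and $Ee^{\langle v,X\rangle}\le e^{\kappa^2\|v\|_2^2}$ for all $v\in\mathbb R^A$, then with probability at least $1-2e^{-y}$,
$$\sup_{v\in\mathcal V}\langle v,X\rangle\le C\kappa\big[\omega(\mathcal V)+\sqrt y\,\sup_{v\in\mathcal V}\|v\|_2\big].$$

*Proof of Proposition 2 from Theorem 3.* Constants here may depend on $K$ and on a number $p>1$ chosen below. By (5), every $f^*_{i,b}$ is stochastically dominated by $\zeta=K'+|g_1|$, for some $K'=K'(K)$. For $\lambda\ge0$,

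$$1+C_p\|e^{\lambda\zeta}-1\|_{L^p}\le e^{C\lambda+p\lambda^2/2},\qquad 1+C_p\|\cosh(\lambda\zeta)-1\|_{L^p}\le e^{C\lambda^2}.$$

Indeed, for $\lambda\le1$ the two norms are $O(\lambda)$ and $O(\lambda^2)$. For $\lambda\ge1$ both are at most $2e^{K'\lambda+p\lambda^2/2}$.

We treat two cases together. In the first, $\tau=n$ and $M=1$. In the second, $\tau$ maximizes $\Phi(f(\cdot))$ on $\{1,\dots,n\}$ and $M=1+\log_2n$. Put $Y=\beta f(\tau)$, where $\beta$ is an independent Bernoulli variable with mean $1/M$.

Let $\psi_i$ be nondecreasing functions on $[0,\infty)$ with $\psi_i(0)=0$. Expand the product below and apply Theorem 3 to each nonempty subset of $A$. The mean of $\beta$ cancels the factor $M$, so

$$E\prod_{i\in A}[1+\psi_i(Y_i)]\le\prod_{i\in A}\big[1+C_p\|\psi_i(\zeta)\|_{L^p}\big].$$

Let $\tilde Y$ be $Y$ with independent random signs attached to its coordinates. Taking exponentials and hyperbolic cosines for $1+\psi_i$, we obtain

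$$Ee^{\langle v,Y\rangle}\le e^{C\|v\|_1+p\|v\|_2^2/2}\quad(v\ge0),\qquad Ee^{\langle v,\tilde Y\rangle}\le e^{C\|v\|_2^2}\quad(v\in\mathbb R^A).\tag{8}$$

Let $\mathcal V$ be the nonnegative part of the dual unit ball of $\Phi$, so that $\Phi(z)=\sup_{v\in\mathcal V}\sum_i v_i|z_i|$. By Jensen's inequality,

$$\sigma=\sup_{\mathcal V}\|v\|_2\le\sup_{\mathcal V}\|v\|_1=\Phi(\mathbf 1)\le\sqrt{\pi/2}\,\gamma.$$

For $\delta>0$, take a maximal $\delta\sigma$-separated subset $\mathcal V_0$ of $\mathcal V$, and define

$$\Psi(z)=\sup\Big\{\sum_i|v_i-v_i'||z_i|:\ v,v'\in\mathcal V,\ \|v-v'\|_2\le\delta\sigma\Big\}.$$

Then $\Psi\le2\Phi$ and $\Phi(Y)\le\max_{v\in\mathcal V_0}\langle v,Y\rangle+\Psi(\tilde Y)$.

By the first bound in (8), Chernoff's method and Sudakov's inequality, outside an event of probability $e^{-y}$ the maximum is at most

$$C\gamma+\sigma\sqrt{2p(y+\log|\mathcal V_0|)}\le C(1+1/\delta)\gamma+\sigma\sqrt{2py}.$$

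By the second bound and Talagrand's theorem, $\Psi(\tilde Y)\le C(\gamma+\delta\sigma\sqrt y)$ outside an event of probability $2e^{-y}$. This constant does not depend on $\delta$.

Choose first $p$ close to 1 and then $\delta$ small. Since $P(\Phi(f(\tau))>u)=M\,P(\Phi(Y)>u)$ for $u>0$, we get

$$P\Big(\Phi(f(\tau))>C_{K,\eta}\gamma+(1+\eta)\sigma\sqrt{2[y+\log(3M)]}\Big)\le e^{-y}.$$

Additive constants under the root can be absorbed into the first term, because $\sigma\le2\gamma$. This proves the claim for fixed $n$.

For the other claim, use the second case with horizons $2^{2^k}$, $k\ge0$, and with $y+2\log(k+2)$ in place of $y$. The failure probabilities sum to at most $e^{-y}$. If $k$ is the least index with $n\le2^{2^k}$, then

$$\log(1+2^k)+2\log(k+2)\le(1+\eta)\operatorname{LL}(n)+C_\eta.$$

Starting with a smaller $\eta$ finishes the proof. ∎

## 4 Dividing by scale

### 4.1 The splitting inequality

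The *scale* of an integer $m\ge1$ is $\lfloor\log_2m\rfloor$, and the scale of 0 is $-1$. Let $\ell_i(n)$ be the scale of $n_{i+}$, and let $\ell_A(n)=(\ell_i(n))_{i\in A}$. A union bound over all values of this vector would cost about $(\log n)^{|A|}$. Instead we measure how many values are likely.

For a discrete random variable $X$, an event $G$ and $0<s<1$, put

$$H_s(X;G)=\sum_zP(G,\,X=z)^s.$$

This is an exponential form of Rényi entropy. If the value of $X$ leaves at most $k$ possibilities for $X'$, subadditivity of $u\mapsto u^s$ gives $H_s(X';G)\le kH_s(X;G)$.

Set $f^*_{i,-1}=0$ and $s=1-1/p$. We always have $f_i(n)\le f^*_{i,\ell_i(n)}$. For fixed scales, the block maxima of different rows are independent. Hölder's inequality, applied separately to each value of the scale vector, therefore gives

$$E\Big[1_G\prod_{i\in A}f^*_{i,\ell_i(\tau)}\Big]\le H_s(\ell_A(\tau);G)\prod_{i\in A}[f_i]_p\tag{9}$$

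for any random time $\tau$ that is finite on $G$.

Let $\tau_F=\inf\{k\ge0:x_k\in F\}$, and let $\tau_{v,b}$ be the least $n$ with $n_{v+}=2^b$. Write $i\to j$ if some occurrence of $i$ precedes some occurrence of $j$ in $x_0\cdots x_{n-1}$. Let $G_A$ be the event that all states of $A$ occur there and that these arrows make $A$ strongly connected.

Theorem 3 follows once we prove, for all $0<s<1$,

$$H_s(\ell_A(\tau_F);\tau_F<\infty)\le C_s^{|A|+1}\qquad(F\cap A=\emptyset),\tag{10}$$

$$H_s(\ell_A(\tau_{v,b});\tau_{v,b}<\infty)\le C_s^{|A|}\qquad(v\in A,\ b\ge0),\tag{11}$$

$$H_s(\ell_A(n);G_A)\le C_s^{|A|}\qquad(x_0\in A,\ n\ge1).\tag{12}$$

Indeed, up to time $n$ the vector $\ell_A$ changes only at times $\tau_{v,b}$ with $v\in A$ and $b\le\log_2n$. Summing (9) over these times and using (11) gives (7).

For (6), the product vanishes unless every state of $A$ occurs in $x_0\cdots x_{n-1}$. In that case let $z$ be the state at the last visit to $A$. Let $F$ consist of $z$ and the states reachable from it by arrows within $A$. Every other state of $A$ has an arrow to $z$, so $G_F$ holds. Also, no state of $A\setminus F$ occurs in $x_{\tau_F}\cdots x_{n-1}$. Hence

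$$\prod_{i\in A}f_i(n)\le\sum_{\emptyset\ne F\subseteq A}\Big[1_{\{\tau_F<n\}}\prod_{i\in A\setminus F}f_i(\tau_F)\Big]\Big[1_{G_F}\prod_{i\in F}f_i(n)\Big].$$

The rows in $F$ have no data before $\tau_F$. By the strong Markov property, (9) and (12), the conditional expectation of the second bracket at time $\tau_F$ is at most $\prod_{i\in F}C_s[f_i]_p$. The expectation of the first bracket is bounded by (9) and (10). There are fewer than $2^{|A|}$ terms, so (6) follows.

### 4.2 Reduction to two estimates

The first estimate concerns closed walks. Run a chain with a substochastic matrix $Q$ on a finite set $V$, from a state $o$ until its $K$-th return to $o$. Let $G$ be the event that this return occurs. Let $\ell$ be the vector of scales of the numbers of departures from the states. We claim that, for all $Q$ and $K\ge0$,

$$H_s(\ell;G)\le C_s^{|V|}.\tag{13}$$

The second concerns a single count:

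$$H_s(\ell_v(n);G_A)\le C_s|A|^3\qquad(x_0,v\in A,\ n\ge1).\tag{14}$$

To deduce (10), take the chain induced on $A\cup F$ and merge $F$ into one state $o$. As the row of $o$, use the law of the first state of $A\cup F$ that the MM visits from $x_0$, time 0 included. The counts on $A$ before $\tau_F$ are those of one excursion from $o$, so (13) applies.

For (11), each count on $A\setminus\{v\}$ is the sum of the count before $\tau_{\{v\}}$ and the count in the next $2^b-1$ excursions from $v$. The joint law of the two pieces factorizes by the strong Markov property. Hence $H_s$ of the pair of scale vectors is bounded by the product of the bounds (10) and (13). The scales of two numbers leave at most two possibilities for the scale of their sum, which costs a further factor $2^{|A|}$.

For (12), consider the last change of $\ell_A$ up to time $n$. For every $\boldsymbol b\ge0$,

$$P(G_A,\ell_A(n)=\boldsymbol b)\le\sum_{v\in A}\min\big\{P(G_A,\ell_v(n)=b_v),\ P(\tau_{v,b_v}<\infty,\ \ell_A(\tau_{v,b_v})=\boldsymbol b)\big\}.$$

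Bound each minimum by the geometric mean, raise to the power $s$, and sum over $\boldsymbol b$. This gives

$$H_s(\ell_A(n);G_A)\le\sum_{v\in A}H_{s/2}(\ell_v(n);G_A)\,\sup_bH_{s/2}(\ell_A(\tau_{v,b});\tau_{v,b}<\infty).$$

So (11) and (14) imply (12). Only (13) and (14) remain.

## 5 Bounding the entropy

### 5.1 Investigating (13)

We compare the square roots of the counts with a Gaussian field. This point of view comes from the isomorphism theory of local times; see [15], and [16] for nonreversible chains. The argument below uses no isomorphism theorem.

The case $K=0$ is trivial. Otherwise, add a cemetery state to make $Q$ stochastic, and approximate it by positive stochastic matrices. Probabilities of finite paths are continuous in $Q$, so by Fatou's lemma it suffices to treat positive $Q$.

Next, split the sum in (13) according to the set of visited states, and pass to the chain induced on that set. At the cost of a factor $2^{|V|}$, we need only sum over nonnegative scale vectors.

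Write $V=\{0,1,\dots,a\}$ with $o=0$. Let $N_j$ be the number of departures from $j$, so that $N_0=K$. We write $\ell=\boldsymbol b$ for the event that $N_j$ has scale $b_j$ for $j=1,\dots,a$. With $\pi$ the equilibrium distribution of $Q$, define

$$L=\operatorname{diag}(\pi)(I-Q),\qquad\bar L=\tfrac12(L+L^T),\qquad\mathcal E(\varphi)=\varphi^T\bar L\varphi.$$

The rows and columns of $L$ sum to zero. Thus $\bar L$ is the Laplacian of the undirected graph with weights $(\pi_iQ_{ij}+\pi_jQ_{ji})/2$.

**Step 1: an energy bound.** We use the martingale of Donsker and Varadhan [17]. For positive $\varphi$, the product $\prod_{k<m}\varphi(x_{k+1})/(Q\varphi)(x_k)$ is a nonnegative martingale with mean 1. At the end of the closed walk it equals

$$\prod_j\Big[\frac{\varphi_j}{(Q\varphi)_j}\Big]^{N_j}\ge\exp\sum_jN_j\frac{(L\varphi)_j}{\pi_j\varphi_j}.$$

The right side therefore has expectation at most 1.

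Reversing closed walks shows that $N$ has the same law under the time reversal of $Q$. So the same bound holds with $L^T$ in place of $L$. By the Cauchy–Schwarz inequality it holds with $\bar L$.

For positive $z$, put $J(z)=\mathcal E(\varphi)$ with $\varphi_j=\sqrt{z_j/\pi_j}$. Then $\partial_jJ(z)=(\bar L\varphi)_j/(\pi_j\varphi_j)$, and hence

$$Ee^{\langle\nabla J(z),N\rangle}\le1.$$

Let $z^*$ minimize $J$ on the box $\mathcal B=\{z:z_0=K,\ 2^{b_j}\le z_j\le2^{b_j+1}\text{ for }j\ge1\}$. First-order optimality and homogeneity give $\langle\nabla J(z^*),z\rangle\ge\langle\nabla J(z^*),z^*\rangle=J(z^*)$ on $\mathcal B$. By Markov's inequality,

$$P(\ell=\boldsymbol b)\le\exp\big(-\min_{\mathcal B}J\big).\tag{15}$$

**Step 2: small positive counts.** Let $q_j$ be the probability that the chain started at $j$ reaches $\{0,\dots,j-1\}$ before returning to $j$.

In the walk induced on $\{0,\dots,j\}$, shorten every run of $j$'s to one symbol. The shortened walk determines $N_0,\dots,N_{j-1}$. Given this walk, the run lengths are independent geometric variables with success probability $q_j$. The conditional probability of $1\le N_j\le m$ is therefore at most $mq_j$. By induction on $j$,

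$$P(\ell=\boldsymbol b)\le\prod_{j=1}^a\min\{1,2^{b_j+1}q_j\}.\tag{16}$$

**Step 3: comparing the two bounds.** Complete squares in $\mathcal E$ in the order $a,a-1,\dots,1$. A Schur complement of a connected Laplacian is again a connected Laplacian, so

$$\mathcal E(\varphi)=\sum_{j=1}^ac_j\Big(\varphi_j-\sum_{i<j}\alpha_{ji}\varphi_i\Big)^2,\tag{17}$$

where $c_j>0$ and each $(\alpha_{ji})_{i<j}$ is a probability vector. Put $R_j=\pi_jq_j/c_j$. We show that

$$R_j\ge1,\qquad\prod_{j=1}^aR_j\le2^a.\tag{18}$$

The first inequality is a known comparison of capacities [18], with a short proof. By (17), $c_j$ is the minimum of $\mathcal E$ subject to $\varphi_j=1$ and $\varphi_i=0$ for $i<j$. Take for $\varphi_i$ the probability of hitting $j$ before $\{0,\dots,j-1\}$ from $i$. Then $(L\varphi)_i=0$ for $i>j$ and $(L\varphi)_j=\pi_jq_j$. Hence $\mathcal E(\varphi)=\pi_jq_j$.

For the second inequality, let a prime denote deletion of row and column 0. Schur complements of $I-Q$ correspond to induced chains, so the pivots of $L'$ in the order above are $\pi_jq_j$. Those of $\bar L'$ are $c_j$. Thus $\prod_jR_j=\det L'/\det\bar L'$.

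By the matrix-tree theorem, both determinants are sums over spanning trees, oriented towards 0, of products of edge weights. An edge $ij$ has weight $\pi_iQ_{ij}$ in the first sum and at least half that weight in the second. This proves (18).

**Step 4: summing over scales.** Put

$$v_0=\sqrt{K/\pi_0},\qquad v_j=\sqrt{2^{b_j}/\pi_j},\qquad\mu_j=\sum_{i<j}\alpha_{ji}v_i,\qquad u_j=c_jv_j^2.$$

Call $j$ *exceptional* if $\mu_j/4\le v_j\le4\mu_j$. Given $b_1,\dots,b_{j-1}$, this happens for at most nine values of $b_j$.

On $\mathcal B$ we have $\varphi_j\in[v_j,\sqrt2v_j]$ and $\sum_{i<j}\alpha_{ji}\varphi_i\in[\mu_j,\sqrt2\mu_j]$. If $j$ is not exceptional, these numbers differ by at least $v_j/2$. The $j$-th term of (17) is then at least $u_j/4$.

Also, $2^{b_j+1}q_j=2R_ju_j$. Taking the geometric mean of (15) and (16), we obtain

$$P(\ell=\boldsymbol b)^s\le\prod_{j\text{ not exceptional}}\big(2R_ju_je^{-u_j/4}\big)^{s/2}.$$

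Sum first over $b_a$, then over $b_{a-1}$, and so on. The number $u_j$ doubles when $b_j$ increases by 1. Whatever the earlier scales are, the $j$-th sum contributes at most

$$9+R_j^{s/2}\sup_{1\le u\le2}\sum_{k\in\mathbb Z}\big(2^{k+1}ue^{-2^ku/4}\big)^{s/2}\le C_sR_j.$$

By (18), the total is at most $(2C_s)^a$. This proves (13). ∎

### 5.2 Investigating (14)

Put $u=x_0$ and $a=|A|$. We first locate the scale of $n_{u+}$ by regeneration. A related use of regeneration to remove the dependence on the horizon appears in [19].

Let $Y_1,Y_2,\dots$ be independent copies of $\min\{1,\tau^+/n\}$, where $\tau^+$ is the possibly infinite return time to $u$. Put $w=EY_1>0$. The count $n_{u+}$ has the law of the first $m$ with $Y_1+\dots+Y_m\ge1$.

Markov's inequality gives $P(n_{u+}\le m)\le mw$, and Wald's identity gives $wEn_{u+}\le2$. Therefore

$$P\big(|\log_2(wn_{u+})|>k\big)\le3\cdot2^{-k}.\tag{19}$$

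Next we compare the other counts with $n_{u+}$. We may assume $P(G_A)>0$, so that the matrix induced on $A$ is irreducible. Send any missing mass in its rows to $u$. This gives an irreducible stochastic matrix, with equilibrium distribution $\pi$, say. The observed visits to $A$ form an initial segment of a trajectory of this chain.

For distinct $i,j\in A$, watch that infinite trajectory on $\{i,j\}$. The switching probabilities $q$ from $i$ and $q'$ from $j$ satisfy $\pi_iq=\pi_jq'$. Define

- $U$ as $1/q$ times the supremum over $m$ of the fraction of switches among the first $m$ departures from $i$;
- $U'$ as $q'$ times the supremum over $m$ of the average length of the first $m$ runs of $j$'s.

Each is a supremum of averages of nonnegative i.i.d. variables with mean 1. By the maximal inequality for reverse martingales, each exceeds $z$ with probability at most $1/z$.

If $i\to j$, the observed segment contains some number $m\ge1$ of switches from $i$ to $j$. Its visits to $j$ lie in the first $m+1$ runs. Hence $m\le Uqn_{i+}$ and $n_{j+}\le2mU'/q'$, which give

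$$\frac{n_{j+}}{\pi_j}\le2UU'\,\frac{n_{i+}}{\pi_i}.$$

Let $W$ be the maximum of 1 and all the variables $U,U'$. Then $P(W>2^k)\le2a^22^{-k}$. On $G_A$, paths of at most $a$ arrows lead from $u$ to $v$ and from $v$ to $u$, so

$$\Big|\log_2\frac{n_{v+}\pi_u}{n_{u+}\pi_v}\Big|\le a\log_2(2W^2).$$

Put $b^*=\log_2(\pi_v/(w\pi_u))$. Together with (19), this yields

$$P\big(G_A,\ |\ell_v(n)-b^*|>3a(k+1)\big)\le5a^22^{-k},\qquad k=0,1,\dots$$

Group the integers by their distance from $b^*$, in bands of width $3a$. Each group has at most $7a$ members, so

$$H_s(\ell_v(n);G_A)\le7a\Big[1+\sum_{k\ge0}(5a^22^{-k})^s\Big]\le C_sa^3.$$

This proves (14). ∎

## 6 Combining the bounds

The reductions of Sections 3 and 4 now give Theorem 3, Proposition 2 and Theorem 1.

The bounds (20)–(23) below each hold with probability at least $1-e^{-y}$ and have two readings. They hold for all $n$ simultaneously with $y_n=y+\operatorname{LL}(n)$, and for a fixed $n$ with $y_n=y$.

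### 6.1 The total distance

For the scaled Euclidean distance, $r_i(m)\le1/\sqrt{2m}$. Also $\sqrt m\,h_i/(h_i+m)\le\sqrt{h_i}/2$. Apply Theorem 1 with $\Phi=\|\cdot\|_2$ and a smaller $\eta$. For every MM and every finite $A$,

$$\sum_{i\in A}n_{i+}D_i^2\le C_\eta\sum_{i\in A}(1+h_i)+\frac{1+\eta}2\,y_n.\tag{20}$$

Neither the number of states outside $A$ nor the number of entries in a row appears. For total variation, the same holds with $1+h_i$ replaced by $(\sum_j\sqrt{\theta_{j|i}})^2+h_i$, since then $r_i(m)\le\frac12\sum_j\sqrt{\theta_{j|i}/m}$.

Now let the MM be finite and irreducible, with equilibrium distribution $\boldsymbol\rho$. Use the scaled Euclidean distance and $\Phi(z)=\sum_i|z_i|/\sqrt{\rho_i}$. Whenever $n_{i+}\ge n\rho_i/2$ for all $i$, the total distance of [1] satisfies

$$\sum_iD_i\le\sum_i\frac{2h_i}{n\rho_i}+C\sum_i\frac1{\sqrt{n\rho_i}}+C\sqrt{y_n\sum_i\frac1{n\rho_i}}.\tag{21}$$

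By the ergodic theorem, the condition on the counts almost surely holds for all large $n$. So the whole set of estimates converges almost surely at rate $\sqrt{\operatorname{LL}(n)/n}$. How soon the condition holds does depend on the chain.

For a regular MM the condition fails with probability $O(n^{-1/2})$, by [1, (10)]. Integrating the fixed-$n$ form of (21) gives $E\sum_iD_i=O(n^{-1/2})$. Markov's inequality then recovers the main bound [1, (13)].

### 6.2 The Rényi divergence rate

Let $S$ be finite. Let row $i$ of $\Theta$ have $k_i$ positive entries, and put $k=\sum_ik_i$. Bensimon, Kontorovich and Wolfer [7] use the loss

$$R(\Theta,T)=-2\log\operatorname{spr}(B),\qquad B_{ij}=\sqrt{\theta_{j|i}t_{j|i}},$$

where $\operatorname{spr}$ is the spectral radius. For accuracy $\varepsilon$ and failure probability $\delta$, both in $(0,1)$, their upper bound on the number of transitions is of order $[k\log(2k/\varepsilon)+\log(1/\delta)]/\varepsilon$.

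Put $\Lambda_i=n_{i+}\operatorname{KL}(\hat{\boldsymbol\theta}_{i,n_{i+}}\|\boldsymbol\theta_{\cdot|i})$, with $\Lambda_i=0$ if $n_{i+}=0$. For the divergence $\operatorname{KL}_m$ based on $m$ independent samples, Agrawal [20, Theorem I.3] proves $Ee^{m\operatorname{KL}_m/2}\le2^{k_i-1}$. By convexity, $\operatorname{KL}_m$ is a reverse submartingale [21]. Its maximal inequality gives $P(\Lambda^*_{i,b}>z)\le2^{k_i}e^{-z/4}$.

Thus $\sqrt{[\Lambda_i-3k_i]_+/2}$ satisfies (5) with $K=1$. Proposition 2 with the Euclidean norm yields

$$\sum_i\Lambda_i\le C(k+y_n).\tag{22}$$

Let $n\ge2|S|$. Subtract from the transition counts the loop-erased path from $x_0$ to $x_n$. This leaves a circulation $(m_{ij})$ of total mass $m\ge n/2$, and each row loses at most one count.

For $\lambda>\operatorname{spr}(B)$, the positive vector $v=\sum_{l\ge0}\lambda^{-l}B^l\mathbf 1$ satisfies $Bv\le\lambda v$. Jensen's inequality in each row gives

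$$\sum_{m_{ij}>0}m_{ij}\log\frac{B_{ij}v_jm_{i+}}{v_im_{ij}}\le m\log\lambda.$$

The terms in $v$ cancel because $(m_{ij})$ is a circulation. Hence

$$mR(\Theta,T^{(n)})\le\sum_{ij}m_{ij}\log\frac{m_{ij}}{m_{i+}\theta_{j|i}}+\sum_{ij}m_{ij}\log\frac{m_{ij}}{m_{i+}t^{(n)}_{j|i}}.$$

Since $t^{(n)}_{j|i}\ge m_{ij}/(m_{i+}+1+h_i)$, row $i$ contributes at most $1+h_i$ to the second sum.

For the first sum, let $\phi(z,\mu)=z\log(z/\mu)-z+\mu$. Row $i$ contributes at most $\sum_j\phi(m_{ij},n_{i+}\theta_{j|i})$, whereas $\Lambda_i=\sum_j\phi(n_{ij},n_{i+}\theta_{j|i})$. For $z\ge1$,

$$\phi(z-1,\mu)-\phi(z,\mu)\le1+\log(\mu/z)\le2+\phi(z,\mu).$$

So this contribution is at most $2\Lambda_i+2$. With (22), for $n\ge2|S|$,

$$\sup_{T^{(0)}}R(\Theta,T^{(n)})\le\frac Cn\Big(k+\sum_ih_i+y_n\Big).\tag{23}$$

For bounded strengths, $O([k+\log(1/\delta)]/\varepsilon)$ transitions therefore suffice, without knowledge of the support. This matches the lower bound of order $[|S|^2+\log(1/\delta)]/\varepsilon$ in [7, Theorem 3.1], which is stated for full support, even $|S|$, and small $\varepsilon$ and $\delta$.

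### 6.3 Sharpness

Fix $A$ and $\Phi$. Take a finite $S\supseteq A$ of even size, and let every row of $\Theta$ be uniform. Let each $\mathcal G_i$ consist of the indicator $\varphi$ of one half of $S$. Put

$$X_i(n)=n_{i+}^{-1/2}\sum_{k<n}1_{\{x_k=i\}}\big[\varphi(x_{k+1})-\tfrac12\big].$$

Then $Z_i(n)-[|X_i(n)|-c]_+\to0$ almost surely, where $c=(1+\eta)/\sqrt{2\pi}$.

The sums for different $i$ are orthogonal martingales. We apply the central limit theorem and the law of the iterated logarithm [22, Theorem 17.0.1] to the chain of pairs. They show that $X(n)$ converges in law to $g/2$, and that for every $v$, almost surely,

$$\limsup_n\frac{\langle v,X(n)\rangle}{\sqrt{\operatorname{LL}(n)}}=\frac{\|v\|_2}{\sqrt2}.$$

Choose $v$ in the dual unit ball of $\Phi$ with $\|v\|_2=\sigma$. Since $\Phi(Z(n))\ge\langle v,X(n)\rangle-c\Phi(\mathbf 1)-o(1)$, almost surely

$$\limsup_n\frac{\Phi(Z(n))}{\sqrt{\operatorname{LL}(n)}}\ge\frac\sigma{\sqrt2}.$$

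Likewise, $\liminf_nP(\Phi(Z(n))>z)\ge e^{-(2+o(1))z^2/\sigma^2}$ as $z\to\infty$. So the factor $1+\eta$ in front of $\sigma$ cannot be replaced by a number below 1 in either (3) or (4).

Finally, let $\zeta_i=[|g_i|/2-c]_+$. The triangle inequality gives $\gamma/2\le E\Phi(\zeta)+c\Phi(\mathbf 1)$, and Jensen's inequality gives $\Phi(\mathbf 1)E\zeta_1\le E\Phi(\zeta)$. Hence

$$\liminf_nE\Phi(Z(n))\ge E\Phi(\zeta)\ge\gamma/C.$$

For every absolute norm, an error of order $\gamma$ thus already occurs for a finite regular MM.

## References

[1] E. Quaeghebeur. Weak law for Markov model estimation using the IDM. Report, 2004.

[2] P. Walley. Inferences from multinomial data: Learning about a bag of marbles. *Journal of the Royal Statistical Society B*, 58:3–57, 1996.

[3] G. Wolfer and A. Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. *Bernoulli*, 27, 2021.

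[4] S. O. Chan, Q. Ding and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. *Algorithmic Learning Theory*, 2021.

[5] D. Huang and X. Li. Non-asymptotic estimates for Markov transition matrices via spectral gap methods. arXiv:2408.05963.

[6] M. Sart. Estimation of the transition density of a Markov chain. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 2014.

[7] E. Bensimon, A. Kontorovich and G. Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428.

[8] A. Garivier. Informational confidence bounds for self-normalized averages and applications. arXiv:1309.3376.

[9] E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *Journal of Machine Learning Research*, 22, 2021.

[10] A. Al Marjani, A. Garivier and A. Proutiere. Navigating to the best policy in Markov decision processes. arXiv:2106.02847.

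[11] R. van Handel. On the minimal penalty for Markov order estimation. *Probability Theory and Related Fields*, 150, 2011.

[12] P. Billingsley. Statistical methods in Markov chains. *Annals of Mathematical Statistics*, 32:12–40, 1961.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[14] R. Vershynin. *High-Dimensional Probability*. First edition, Cambridge University Press, 2018.

[15] J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175, 2012.

[16] Q. Ding and V. Anantharam. The density formula approach for non-reversible isomorphism theorems, with applications. arXiv:2503.12859.

[17] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

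[18] A. Gaudillière and C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields*, 158, 2014.

[19] Z. Zhang, X. Ji and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *Conference on Learning Theory*, 2022.

[20] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66, 2020. arXiv:1904.02291.

[21] T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Transactions on Information Theory*, 69, 2023.

[22] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
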